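# One ghost task suffices for nondegenerate linear differential systems with smooth coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghost tasking builds Gaussian process priors for linear differential systems by attaching auxiliary outputs and conditioning them to vanish. Its guarantees rest on Stafford's theorems, which do not cover general smooth coefficients such as bump functions. We remove this restriction for square systems $L$ that are *nondegenerate*: the determinant of the principal symbol is a nonzero polynomial at every point. For almost every polynomial column $\lambda$ of a degree independent of the coefficients, $(L\ \ {-\lambda})$ has a differential right inverse. Moreover, on each relatively compact subdomain, one differential operator recovers every smooth solution $u$ from the scalar $\lambda^Tu$. One ghost task and one latent function therefore parametrize all smooth solutions there, and each additional input costs one more latent function. The operators have $C^m$ coefficients for any prescribed finite $m$. The system itself need not be generic. We give no explicit bound on the degree of $\lambda$.

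## 1. Introduction

A Gaussian process (GP) can be made to obey a linear differential equation by applying suitable differential operators to latent processes. The size of such a model is governed by the number of latent functions and the number of auxiliary outputs that must be conditioned to zero. Existing bounds on these numbers depend on algebraic properties of the coefficients. A material with a smooth inclusion, or a coupling that is gradually switched on, has none of these properties. We show that nondegenerate systems do not need them.

### 1.1. Related Work

The construction of Raissi et al. [2] allows arbitrary smooth coefficients, but uses $q$ latent functions and $q$ auxiliary tasks for $q$ equations. The null space method [3] needs no auxiliary tasks, but only treats parametrizable systems. The methods of [4, 5] require constant coefficients.

Moser, Albert and Ranftl [1] introduced ghost tasking. Using Stafford's theory [6, 7], they proved that two ghost tasks suffice for full row-rank systems with polynomial, rational or meromorphic coefficients. Albert, Moser and Philipp [8] then proved Stafford's cyclicity conjecture, which gives one ghost task for polynomial coefficients. They also state extensions to smooth affine varieties and simple filtered algebras. The ring of operators with $C^\infty$ coefficients is neither simple, nor Noetherian, nor a domain, so these results do not apply to it.

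In the smooth category, Gromov [9, §2.3.8] proved that a *generic* underdetermined operator has a differential right inverse; see also [10]. This does not apply to a prescribed physical system. Control theory uses such inverses for particular systems, under conditions on their coefficients [11, 12]. Recovery of a state from the derivatives of one generic output is classical for ordinary differential equations [13]. Operator identities that generate solutions from a scalar potential appear in Wald's method [14], which does not in general show that every solution is reached.

Our proof borrows several devices:

- differentiation of a relation with respect to generic coefficients, from Kolchin's primitive element theorem [15];
- Gromov's observation that the equation for a left inverse is algebraic in its coefficients;
- quantitative transversality in the spirit of [16];
- Robinson's asymptotic field [17] and Whitney's partition of unity.

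### 1.2. Contribution

For nondegenerate square systems with arbitrary smooth coefficients, possibly with additional inputs, we prove the following.

1. One ghost task suffices. Its column can be a random polynomial vector that contains no derivatives and whose degree is independent of the coefficients.
2. On relatively compact subdomains, all smooth solutions are reached with one latent function, plus one per input. Both counts are optimal for square systems with a nonzero solution.
3. One such parametrization is valid throughout any compact range of physical parameters.
4. With a sufficiently smooth Matérn base kernel, conditioning the ghost task on a dense sequence gives an exact prior whose support contains all solutions smooth up to and across the boundary.

The operators have any prescribed finite smoothness. To our knowledge, no bound independent of $q$ was previously known for either count for general smooth PDE systems.

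Section 2 collects definitions and tools, and Section 3 contains the theorems and proofs. Section 4 gives examples, and Section 5 discusses limitations.

## 2. Background

### 2.1. Systems and operators

Let $X\subseteq\mathbb R^n$ be open. All operators involve only $\partial_1,\dots,\partial_{n_0}$, where $n_0\le n$ is fixed. The remaining coordinates are physical parameters.

We write operator matrices as $S=\sum_\gamma S_\gamma\partial^\gamma$ and call the entries of the $S_\gamma$ their *coefficients*. An operator is *of class $C^m$* if its coefficients are. We write $|S|$ for the largest modulus of a coefficient. For $\alpha\in\mathbb N^n$, the operator $S^{(\alpha)}$ is obtained by applying $\partial^\alpha$ to every coefficient. The formal adjoint of a smooth operator is $S^*=\sum_\gamma(-\partial)^\gamma\circ S_\gamma^T$.

**Definition 2.1.** Let $L$ be a real smooth $q\times q$ operator with $\operatorname{ord}L_{ij}\le a_i+b_j$, for integers $a_i,b_j$. The tuple $(n,n_0,q,a,b)$ is its *format*. Keep the terms of order $a_i+b_j$ in $L_{ij}$, replace $\partial$ by $\zeta$, and let $\sigma(x,\zeta)$ be the determinant of the resulting matrix. We call $L$ *nondegenerate* if $\sigma(x,\cdot)$ is a nonzero polynomial for every $x\in X$.

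This includes all elliptic systems, and all systems $A_0\partial_t+\sum A_i\partial_i+A$ with $A_0$ invertible. Nothing is assumed about multiplicities of characteristics or about lower-order terms. If $L$ is nondegenerate, so is $L^*$, with $a$ and $b$ interchanged.

### 2.2. Ghost-tasked Gaussian processes

Consider a system $R\xi=0$ with $R$ of size $q\times p$. A *parametrization with one ghost task* consists of a column $\lambda$, a $p\times l$ operator $Q$ and a $1\times l$ operator $G$ such that
$$RQ=\lambda G .$$
For a vector $g$ of $l$ latent functions, $(Qg,Gg)$ then solves the embedded system $(R\ \ {-\lambda})$ of [1]. The ghost task is $Gg$, and $Qg$ solves the original system wherever $Gg$ vanishes.

We call the parametrization *complete* if every smooth solution equals $Qg$ for a smooth $g$ with $Gg=0$. Completeness does not follow from minimality in the module-theoretic sense used to count latent functions in [1]. For $R=\partial_t$ and $\lambda=1$, the pair $Q=t$, $G=\partial_t\circ t$ is such a minimal parametrization. It misses every nonzero constant near $t=0$.

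### 2.3. Algebraic concepts

**The universal ring.** Fix a format. Let $\mathcal A$ be the polynomial ring over $\mathbb Q$ whose variables stand for the coefficients of $L$ and all their derivatives. Enumerate the symbols $\partial^\alpha\lambda_j$, for $1\le j\le q$, as $Z_1,Z_2,\dots$, and put
$$\mathcal J=\mathcal A[Z_1,Z_2,\dots],\qquad T=\begin{pmatrix}L\\ \lambda^T\end{pmatrix}.$$
The ring $\mathcal J$ carries commuting derivations $\partial_1,\dots,\partial_n$, and $T$ is an operator over it. Given actual $L$ and $\lambda$, elements of $\mathcal J$ become smooth functions on $X$, which we denote by the same letters.

A homomorphism $F\mapsto\bar F$ from a differential $\mathbb Q$-algebra to a field $\kappa$ induces the *Taylor map*
$$F\longmapsto\sum_\alpha\overline{\partial^\alpha F}\,y^\alpha/\alpha!\ \in\ \kappa[[y_1,\dots,y_n]].$$
This is a ring homomorphism that commutes with the derivations.

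**Asymptotic fields.** Fix a free ultrafilter $\mathcal U$ on $\mathbb N$ and positive numbers $r_j\to0$. For a complex sequence $t$, put $\operatorname{val}t=\lim_{\mathcal U}\log|t_j|/\log r_j$. The sequences with $\operatorname{val}>-\infty$, modulo those with $\operatorname{val}=+\infty$, form a field $\mathbb F$. It is algebraically closed, and complete for the non-Archimedean norm $\|t\|=e^{-\operatorname{val}t}$ [17].

The *Tate algebra* $\mathbb F\langle y\rangle$ consists of the power series whose coefficients tend to zero. Its Gauss norm is the largest norm of a coefficient. It satisfies the Nullstellensatz: an element vanishing at all zeros of an ideal in the closed unit polydisc of $\mathbb F^n$ lies in the radical of that ideal [18, §7.1.2].

### 2.4. Analytic tools

Let $r\ge0$ be Lipschitz on $\mathbb R^n$ with constant at most $1/10$. Then $\{r>0\}$ has a locally finite smooth partition of unity $(\chi_j)$ with bounded overlap, such that $\chi_j$ is supported in a ball $B(x_j,r(x_j))$ and $|\partial^\alpha\chi_j|\le C_\alpha r^{-|\alpha|}$ [19, Thm. 1.4.10].

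**Lemma 2.2.**

(a) Let $r\ge0$ be locally Lipschitz. Let $H$ be $C^m$ on $\{r>0\}$ with $|\partial^\alpha H|\le Cr^{m+1-|\alpha|}$ for $|\alpha|\le m$. Then $H$, extended by zero, is $C^m$.

(b) Let $g,f_1,\dots,f_l$ be smooth, with $|g|\le C\sum|f_i|$ locally. Put $F=\sum f_i^{2N}$ with $N\ge1$. Then $g^{N'}/F$, extended by zero, is $C^m$ whenever $N'\ge m+4N(m+1)$.

*Proof.* (a) At the zeros of $r$, the derivatives of order less than $m$ vanish quadratically, and those of order $m$ tend to zero.

(b) Locally $g^{2N}\le CF$. For $|\alpha|\le m$ this gives $|\partial^\alpha(g^{N'}/F)|\le C|g|^{N'-m}F^{-m-1}\le CF^{m+1}$. Apply (a) with $r=F$. ∎

## 3. Ghost tasking with smooth coefficients

### 3.1. From two inverses to a complete parametrization

**Theorem 3.1.** For every format there is an integer $d$ with the following property. Let $L$ be a nondegenerate smooth operator of this format on $X$, and let $\lambda^0\in C^\infty(X)^q$. For Lebesgue-almost every polynomial vector $\lambda^1$ of degree at most $d$, the column $\lambda=\lambda^0+\lambda^1$ satisfies the following for all $m\ge\operatorname{ord}L$.

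1. There are operators $S,Y$ of class $C^m$ on $X$ with $LS+\lambda Y=I$. Their orders are bounded in terms of $m$ and the format.
2. On every open $\Omega\Subset X$ there are operators $V,U$ of class $C^m$ with $VL+U\lambda^T=I$.

The first identity controls the number of ghost tasks, and the second controls the number of latent functions.

**Theorem 3.2 (Smooth ghost tasking).** Let $R=(L\ \ R')$ be a smooth $q\times p$ operator, with $L$ and $\lambda$ as in Theorem 3.1. For every $\Omega\Subset X$ and $m\ge\operatorname{ord}R$, there is a complete parametrization $RQ=\lambda G$ of class $C^m$ on $\Omega$ with $p-q+1$ latent functions. For a solution $\xi=(u,f)$ one may take $g=(\lambda^Tu,f)$.

*Proof.* Choose $S,Y$ of class $C^m$, say of order at most $s$. Then choose $V,U$ of class $C^{m+s+\operatorname{ord}R}$. Put
$$\hat U=\begin{pmatrix}U&-VR'\\0&I\end{pmatrix},\qquad Q=\hat U-\begin{pmatrix}S\\0\end{pmatrix}R\hat U,\qquad G=YR\hat U .$$
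These operators are of class $C^m$, and $RQ=(I-LS)R\hat U=\lambda G$.

If $Lu+R'f=0$, then $u=U\lambda^Tu-VR'f$, so $\hat Ug=\xi$. Hence $R\hat Ug=0$, which gives $Gg=0$ and $Qg=\xi$. ∎

We prove Theorem 3.1 in three steps.

(i) We show that two deduction rules lead, in finitely many steps, to every coefficient of $\sigma$.

(ii) We show that for almost every column both rules are valid for right inverses.

(iii) We show the same for left inverses, which requires estimates on small balls.

### 3.2. Foundations: two deduction rules

Put $\nu=3n+1$. A *Jacobian of level $d$* of $h_1,\dots,h_\nu\in\mathcal J$ is their Jacobian determinant with respect to $\nu$ of the variables $\partial^\alpha\lambda_j$ with $|\alpha|\le d$.

We also consider operator identities over $\mathcal J$ of the form
$$fI=ST+E,\qquad f\in\mathcal J,\quad \operatorname{ord}E\le s. \tag{1}$$
The *error ideal* $\mathfrak e$ of (1) is generated by the coefficients of the $E^{(\alpha)}$ with $|\alpha|\le s$.

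**Definition 3.3.** A radical ideal $\mathfrak n\subseteq\mathcal J$ is *$d$-closed* if it obeys two rules.

- **(J)** If $fh_1,\dots,fh_\nu\in\mathfrak n$ and $\Delta$ is a Jacobian of level $d$ of the $h_i$, then $f\Delta\in\mathfrak n$.
- **(N)** If (1) holds and $\mathfrak e\subseteq\mathfrak n$, then $f\in\mathfrak n$.

Let $\mathfrak p\subset\mathcal J$ be a prime with residue field $\kappa$, and let $\Bbbk\subseteq\kappa$ be the subfield generated by the image of $\mathcal A$. We call $Z_k$ *bound* if its class in $\kappa$ is algebraic over $\Bbbk(Z_1,\dots,Z_{k-1})$.

**Lemma 3.4.** Suppose that some coefficient of $\sigma$ lies outside $\mathfrak p$ and that only finitely many $Z_k$ are bound. Then the image of $T$ under the Taylor map $\tau:\mathcal J_{\mathfrak p}\to\kappa[[y]]$ has a left inverse.

*Proof.* **A Noetherian coefficient ring.** Let $O=\Bbbk[[z_1,\dots,z_n]]$. The Taylor map $\mathcal A\to O$ extends to a differential homomorphism $\mathcal J\to O[Z_1,Z_2,\dots]$. Map the latter ring to $\kappa$ by sending $z$ to $0$ and each $Z_k$ to its class. Let $\mathfrak P$ be the kernel and $\mathcal B$ the localization at $\mathfrak P$. The Taylor map of $\mathcal B$ is compatible with $\tau$, so it suffices to find a left inverse over $\mathcal B$.

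Since only finitely many variables are bound, $\mathfrak P$ is extended from some $O[Z_1,\dots,Z_{k_0}]$. Its contractions to the rings $O[Z_1,\dots,Z_k]$ therefore have bounded height. The same then holds for any prime $\mathfrak Q\subseteq\mathfrak P$. The height of the contraction of $\mathfrak Q$ never decreases with $k$, and it increases whenever that contraction is not extended from the previous one. Thus $\mathfrak Q$ is extended from a finite stage and is finitely generated. By Cohen's theorem [20, Thm. 3.4], a ring whose primes are finitely generated is Noetherian. So $\mathcal B$ is Noetherian.

**A relation with a unit coefficient.** Let $D=\mathcal B[\partial_1,\dots,\partial_{n_0}]$, with order filtration $D_k$. Let $M=D^{1\times q}/D^{1\times q}L$, with generators $e_j$, and put $v=\sum\lambda_je_j$. Left invertibility of $T$ means that $M=Dv$.

Filter $M$ by $M_k=\sum_jD_{k+b_j}e_j$. By Cramer's rule, $\sigma$ annihilates $\operatorname{gr}M$. If $t$ is the degree of $\sigma$ in $\zeta$, the operator $P_0=\sigma(\partial)$ therefore maps $M_k$ into $M_{k+t-1}$.

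The ring $\mathcal B[\zeta]$ is Noetherian, so the filtration induced on $Dv$ has a finitely generated graded module. Hence $M_k\cap Dv\subseteq D_{k+c}v$ for some $c$ and all $k$. It follows that $P_0^Nv\in D_{Nt-1}v$ for large $N$. We obtain an operator $P$ with $Pv=0$ and principal symbol $\sigma^N$. This symbol is nonzero over $\kappa$, so its coefficient $u$ at some monomial $\zeta^\gamma$ is a unit of $\mathcal B$.

**Differentiating the relation.** Fix $j$ and a monomial $\theta$ in $z$. Let $\delta$ be the $O$-linear derivation of $\mathcal B$ with $\delta(\partial^\alpha\lambda_j)=\partial^\alpha\theta$ and $\delta(\partial^\alpha\lambda_i)=0$ for $i\ne j$. It commutes with every $\partial_i$ and kills the coefficients of $L$. It therefore acts coefficientwise on $D$ and on $M$. Applying it to $Pv=0$ gives
$$P\theta e_j=-\delta(P)v\in Dv .$$
Now commute $P$ with $z_i$ exactly $\gamma_i$ times, for each $i$. The result is the unit $\gamma!\,u$, and it is a linear combination of operators $z^\alpha Pz^\beta$. Hence $e_j\in Dv$. ∎

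**Lemma 3.5.** Under the same hypotheses there is an identity (1) with $f\notin\mathfrak p$ and $\mathfrak e\subseteq\mathfrak p$.

*Proof.* Let $\mathfrak m$ be the maximal ideal of $\mathcal J_{\mathfrak p}$. The gradients $(\overline{\partial_1g},\dots,\overline{\partial_ng})$ of elements $g\in\mathfrak m$ form a subspace of $\kappa^n$. Choose a set $\Sigma$ of indices such that this subspace projects isomorphically onto $\kappa^\Sigma$. Let $\tau_\Sigma$ be $\tau$ followed by setting $y_i=0$ for $i\notin\Sigma$.

Every constant, and every $y_i$ with $i\in\Sigma$, is the lowest-order term of an element in the image of $\tau_\Sigma$. So $\tau_\Sigma$ is surjective modulo each power of $(y)$.

The coefficients of $ST$ are $\mathcal J$-linear forms in the coefficients of $S$, because no derivative falls on $S$. By Lemma 3.4, the linear equations $ST=I$ have a solution in $\kappa[[y]]$ of some order $s_0$. Put $s=s_0+\operatorname{ord}T$. In this solution set $y_i=0$ for $i\notin\Sigma$, and lift the result modulo $(y)^{s+1}$ to $\mathcal J_{\mathfrak p}$.

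We obtain $E=I-ST$ of order at most $s$. Each coefficient $\epsilon$ of $E$ satisfies $\partial^\alpha\epsilon\in\mathfrak m$ whenever $|\alpha|\le s$ and $\alpha$ is supported in $\Sigma$.

The condition on the support of $\alpha$ can be removed by induction on the number of derivatives outside $\Sigma$. Write $\partial^\alpha\epsilon=\partial_jg$ with $j\notin\Sigma$ and $g$ a derivative of $\epsilon$. By induction, $g\in\mathfrak m$ and $\partial_ig\in\mathfrak m$ for $i\in\Sigma$. By the choice of $\Sigma$, the whole gradient of $g$ then vanishes in $\kappa^n$.

Finally, multiply the identity on the left by a common denominator $f$. ∎

**Proposition 3.6.** There is a $d$, depending only on the format, such that every $d$-closed ideal contains all coefficients of $\sigma$.

*Proof.* Intersections of $d$-closed ideals are $d$-closed, so there is a smallest one, $\mathfrak n_d$. These ideals increase with $d$. Each rule has finitely many premises, so their union $\mathfrak n$ is $d$-closed for every $d$. It suffices to show that $\mathfrak n$ contains the finitely many coefficients of $\sigma$.

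Suppose it does not. Then some prime $\mathfrak p$ minimal over $\mathfrak n$ omits one of them. As $\mathfrak n$ is radical, $\mathfrak n\mathcal J_{\mathfrak p}=\mathfrak p\mathcal J_{\mathfrak p}$. Thus any finite subset of $\mathfrak p$ is multiplied into $\mathfrak n$ by some $g\notin\mathfrak p$.

Assume first that $Z_{k_1},\dots,Z_{k_\nu}$ are bound, with $k_1<\dots<k_\nu$. Clearing denominators in their minimal polynomials gives $h_i\in\mathfrak p\cap\mathcal A[Z_1,\dots,Z_{k_i}]$ with $\partial h_i/\partial Z_{k_i}\notin\mathfrak p$. The Jacobian matrix with respect to these variables is triangular, so its determinant $\Delta$ lies outside $\mathfrak p$. Choose $g\notin\mathfrak p$ with all $gh_i\in\mathfrak n$. Rule (J) gives $g\Delta\in\mathfrak n\subseteq\mathfrak p$, a contradiction.

So fewer than $\nu$ variables are bound, and Lemma 3.5 applies. Choose $g\notin\mathfrak p$ with $g\mathfrak e\subseteq\mathfrak n$, and multiply (1) on the left by $g^{s+1}$. By the Leibniz rule, the new error ideal lies in $\mathfrak n$. Rule (N) gives $g^{s+1}f\in\mathfrak p$, again a contradiction. ∎

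To verify rule (N) in concrete settings we use a finite Neumann series.

**Lemma 3.7.** Suppose that (1) holds with $f\ne0$. Fix $N\ge1$ and put $K=(N+1)(s+1)$. For $0\le i\le N$, the operators
$$E_i=f^K(f^{-1}E)^i,\qquad S_i=f^K(f^{-1}E)^if^{-1}S$$
have coefficients in $\mathcal J$. They satisfy $E_0=f^KI$ and $S_iT=E_i-E_{i+1}$ for $i<N$.

Every coefficient of $S_i$, $E_i$ and $E_i^*$ is a sum of terms
$$g\,\partial^{\alpha_1}\epsilon_1\cdots\partial^{\alpha_i}\epsilon_i,\qquad g\in\mathcal J,\quad \textstyle\sum_l|\alpha_l|\le is, \tag{2}$$
where the $\epsilon_l$ are coefficients of $E$. For the coefficients of $\partial^\gamma$ in $E_i$, the bound improves to $is-|\gamma|$. All terms (2) lie in $\mathfrak e^{\lceil i/(s+1)\rceil}$.

*Proof.* The relation between $S_i$ and $E_i$ follows from $f^{-1}ST=I-f^{-1}E$.

The $i$ copies of $E$ supply at most $is$ derivatives. Each of them either falls on a coefficient or survives in $\partial^\gamma$, and taking the adjoint uses only the survivors. This gives (2), and shows that the denominators divide $f^{i+1+is}$. At most $is/(s+1)$ factors in (2) have $|\alpha_l|>s$, and the other factors lie in $\mathfrak e$. ∎

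### 3.3. Generic columns and the right inverse

Fix $d$ as in Proposition 3.6, large enough for the formats of both $L$ and $L^*$.

Each variable of $\mathcal J$ stands for a smooth function. For $F\in\mathcal J$, define $F[k](x,w)$ by replacing every variable with the degree-$k$ Taylor polynomial of that function at $x$, evaluated at the displacement $w\in\mathbb C^n$. In particular, $F[0]=F(x)$.

We call $\lambda$ *generic for $L$* if, locally on $X\times\mathbb C^n$,
$$|\Delta[k]|^2\le C\sum_{i=1}^\nu|h_i[k]| \tag{3}$$
for all $k$, all $h_1,\dots,h_\nu\in\mathcal J$ and all their Jacobians $\Delta$ of level $d$. The constant may depend on all these data. What matters below is that the exponent does not.

**Lemma 3.8.** For almost every $\lambda^1$ of degree at most $d$, the column $\lambda^0+\lambda^1$ is generic for $L$.

*Proof.* There are countably many inequalities. So we may fix one of them, and a compact set $W\subset X\times\mathbb C^n\subseteq\mathbb R^{3n}$. Write $\lambda^1_j=\sum c_{j\gamma}x^\gamma/\gamma!$ and restrict $c$ to a ball. The map $\Phi=(h_i[k])_i$ is smooth in $(x,w)$ and polynomial in $c$.

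The matrix of derivatives of the $(\partial^\alpha\lambda_j)[k]$, $|\alpha|\le d$, with respect to $c$ is unitriangular. The other variables do not depend on $c$. By the chain rule and the Cauchy–Binet formula, $\Delta[k]$ is a combination, with bounded coefficients, of $\nu\times\nu$ minors of $\partial_c(\operatorname{Re}\Phi,\operatorname{Im}\Phi)$. It suffices to treat one such minor $\delta$.

For small $t>0$, let $\mathcal E_t$ be the set of $c$ such that $|\Phi|\le t^2$ and $|\delta|\ge t$ at some point of $W$. Take a $t^2$-net of $W$ with $O(t^{-6n})$ points. If $c\in\mathcal E_t$, then $|\Phi|\le Ct^2$ and $|\delta|\ge t/2$ at some net point.

Fix this net point, and fix the coordinates of $c$ that do not index columns of $\delta$. The components of $(\operatorname{Re}\Phi,\operatorname{Im}\Phi)$ that index its rows define a polynomial map $\mathbb R^\nu\to\mathbb R^\nu$. By Bézout's theorem, each value has a bounded number of regular preimages. The area formula therefore bounds the measure of the set in question by $Ct^{2\nu-1}$. Summing over the net,
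$$\operatorname{meas}\mathcal E_t\le Ct^{2\nu-1-6n}=Ct .$$
By the Borel–Cantelli lemma, almost every $c$ avoids $\mathcal E_t$ for all dyadic $t\le t_0(c)$. At a point where $\delta\ne0$, take the largest dyadic $t\le\min(|\delta|,t_0)$. Then $|\Phi|>t^2$. Since $\delta$ is bounded, $\delta^2\le C|\Phi|$. ∎

*Proof of Theorem 3.1(1).* Let $\mathfrak n$ consist of the $f\in\mathcal J$ with the following property. For each sufficiently large $m$ there are $N$ and $s$ such that, for every $L$ of the format and every generic $\lambda$, the equation $T^*H=f^NI$ has a solution $H$ of class $C^m$ on $X$ and of order at most $s$.

Suppose that $f_i\in\mathfrak n$ and that $|g|\le C\sum|f_i|$ locally, for all generic pairs $(L,\lambda)$. Choose solutions $H_i$ with a common $N$ and $s$. Then $T^*\sum H_if_i^N=FI$, where $F=\sum f_i^{2N}$. By Lemma 2.2(b), $g^{N'}/F$ is $C^{m+s}$ for some $N'$ depending only on $N$, $m$ and $s$. Multiplying by this function on the right shows that $g\in\mathfrak n$.

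Hence $\mathfrak n$ is an ideal, and it is radical by definition. By (3) with $k=0$ we have $|f\Delta^2|\le C\sum|fh_i|$, so rule (J) holds.

For rule (N), let $g_1,\dots,g_l\in\mathfrak n$ generate $\mathfrak e$, with $T^*H_i=g_i^{N_1}I$. For large $N$, Lemma 3.7 gives $E_N^*=\sum g_i^{N_1}Y_i$ with operators $Y_i$ over $\mathcal J$. Therefore
$$f^KI=T^*\Big(\sum_{i<N}S_i^*+\sum_iH_iY_i\Big).$$
No derivative falls on $H_i$ inside the bracket, so the bracket is of class $C^m$. Thus $f\in\mathfrak n$.

By Proposition 3.6, $\mathfrak n$ contains the sum of the squares of the coefficients of $\sigma$. For nondegenerate $L$ this function has no zeros, so we can divide by its powers. Hence $T^*=(L^*\ \ \lambda)$ has a right inverse of class $C^m$ and of bounded order. Now apply this result and Lemma 3.8 with $L^*$ in place of $L$. ∎

### 3.4. The left inverse

For left inverses, the Neumann series places derivatives on the operator of finite smoothness, and the preceding argument fails. We first construct approximate inverses on small balls for which each derivative costs only one power of the radius. Throughout, $L$ is nondegenerate and $\lambda$ is generic for $L$.

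**Lemma 3.9.** Let $\Omega'\Subset X$, and let $\omega:\mathbb N\to\mathbb N$ be any function. There is an $\ell_0$ with the following property. On each ball with centre in $\Omega'$ and radius $r\le1/\ell_0$, there exist an integer $\ell\le\ell_0$ and a smooth operator $A$ of order at most $\ell$ such that
$$|A^{(\alpha)}|\le r^{-\ell-|\alpha|},\qquad |(I-AT)^{(\alpha)}|\le r^{\omega(\ell)}\qquad\text{for }|\alpha|\le\omega(\ell). \tag{4}$$

*Proof.* Otherwise there are balls $B(x_j,r_j)$ with $r_j\le1/j$ on which no $\ell\le j$ works. Form the field $\mathbb F$ of Section 2.3. Write $\langle t_j\rangle$ for the class of a sequence, and put $\rho=\langle r_j\rangle$. Define
$$\pi:\mathcal J\to\mathbb F\langle y\rangle,\qquad \pi(F)=\sum_\alpha\langle\partial^\alpha F(x_j)\rangle\,\rho^{|\alpha|}y^\alpha/\alpha! .$$
The series lies in the Tate algebra because each sequence $\partial^\alpha F(x_j)$ is bounded. The map $\pi$ is a differential homomorphism if $\partial_i$ acts as $\rho^{-1}\partial/\partial y_i$.

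Let $\mathfrak i$ be the ideal of all $g\in\mathbb F\langle y\rangle$ such that $gI$ is a left multiple of $\pi(T)$. We claim that $\pi^{-1}(\sqrt{\mathfrak i})$ is $d$-closed.

For rule (N), write $E_N=\sum\partial^\gamma\circ C_\gamma$. Up to sign, the entries of the $C_\gamma$ are the coefficients of $E_N^*$. For large $N$ their images lie in $\mathfrak i$, by Lemma 3.7. Then $\pi(E_N)$ is a left multiple of $\pi(T)$, and so is $\pi(f)^KI$.

For rule (J), let $\eta=\langle\eta_j\rangle$ lie in the closed unit polydisc. Then $w_j=r_j\eta_j$ tends to zero along $\mathcal U$, and
$$\pi(F)(\eta)=\lim_{k\to\infty}\langle F[k](x_j,w_j)\rangle .$$
Indeed, this holds for the variables of $\mathcal J$, and both sides are ring homomorphisms. The constants in (3) have norm one in $\mathbb F$, so
$$\|\pi(\Delta)(\eta)\|^2\le\max_i\|\pi(h_i)(\eta)\| .$$
Thus $\pi(f\Delta)$ vanishes wherever all the $\pi(fh_i)$ vanish, and the Nullstellensatz gives (J).

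Let $F$ be the sum of the squares of the coefficients of $\sigma$. By Proposition 3.6, $\pi(F)\in\sqrt{\mathfrak i}$. The numbers $F(x_j)$ are bounded away from zero. So the constant term of $\pi(F)$ has norm one, while its other coefficients have smaller norm. Hence $\pi(F)$ is a unit, and $\pi(T)$ has a left inverse $S$ over $\mathbb F\langle y\rangle$.

Choose $\ell\ge\operatorname{ord}S$ such that all coefficients of $S$ have Gauss norm less than $e^\ell$. Truncate these coefficients at degree $k$ in $y$, choose representing sequences, and substitute $y=(x-x_j)/r_j$. This gives operators $A_j$. For each fixed $k$, they satisfy the first bound in (4) for $\mathcal U$-almost all $j$.

Let $T_j$ be obtained from $T$ by replacing its coefficients with their degree-$k$ Taylor polynomials at $x_j$. Then
$$I-A_jT=(I-A_jT_j)-A_j(T-T_j).$$
The coefficients of $I-A_jT_j$ are polynomials in $y$ of degree at most $2k$. Their classes tend to zero in the Gauss norm as $k\to\infty$. By Taylor's theorem, the coefficients of $A_j(T-T_j)$ and their derivatives up to order $\omega(\ell)$ are $O(r_j^{k-2\ell-\omega(\ell)})$ on the ball.

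For a large fixed $k$, the second bound in (4) therefore holds for $\mathcal U$-almost all $j$. Since $T$ is real, we may replace $A_j$ by its real part. Any such $j\ge\ell$ gives a contradiction. ∎

*Proof of Theorem 3.1(2).* Let $\mathfrak n$ consist of the $f\in\mathcal J$ such that, for every $m$ and every $\Omega\Subset X$, some $f^NI$ equals $WT$ with $W$ of class $C^m$ on $\Omega$. Lemma 2.2(b), now used by multiplying on the left, shows as before that $\mathfrak n$ is a radical ideal obeying (J). Once (N) is verified, Proposition 3.6 and nondegeneracy finish the proof.

So assume (1), with $f\ne0$ and $\mathfrak e\subseteq\mathfrak n$. Fix $m$ and $\Omega$.

**Step 1: a length scale.** Choose $\Omega'\Subset X$ and $\chi\in C_c^\infty(\Omega')$ with $\chi=1$ on $\Omega$. With $\epsilon$ running over the coefficients of $E$, put
$$\varrho=\max_{\epsilon,\ |\alpha|\le s}|\partial^\alpha(\chi\epsilon)|^{1/(s+1-|\alpha|)} .$$
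Taylor's theorem gives $\varrho(x)\le C(\varrho(x')+|x-x'|)$. The bounded function
$$\tilde\varrho(x)=\inf_{x'}\big(\varrho(x')+|x-x'|\big)$$
is therefore comparable to $\varrho$, and it is $1$-Lipschitz.

**Step 2: exact inverses with poor bounds.** The element $F=\sum_{\epsilon,|\alpha|\le s}(\partial^\alpha\epsilon)^2$ lies in $\mathfrak n$, and $F\ge c\varrho^{2s+2}$ for some $c>0$. For each $\ell$, put $m_\ell=m+(m+1+\ell)s$.

Take an identity $F^NI=WT$ on $\Omega'$ with $W$ of class $C^{m_\ell+\ell+\operatorname{ord}T}$. Dividing by $F^N$ gives a left inverse $V_\ell$ of $T$ on $\{\varrho>0\}$. For some integer $\omega(\ell)\ge m_\ell$, it satisfies
$$|V_\ell^{(\alpha)}|\le C_\ell\,\varrho^{-\omega(\ell)}\qquad\text{for }|\alpha|\le m_\ell+\ell+\operatorname{ord}T .$$

**Step 3: exact inverses with good bounds.** Apply Lemma 3.9 to this function $\omega$ to obtain $\ell_0$. Put $r=\theta\tilde\varrho$, where $0<\theta\le1/10$ is so small that $r\le1/\ell_0$. Take the partition of unity $(\chi_j)$ of Section 2.4, with balls $B_j$. The radius of $B_j$ is comparable to $r$ throughout $B_j$.

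Let $\ell_j$ and $A_j$ be given by Lemma 3.9 on $B_j$, and put
$$W_j=A_j+(I-A_jT)V_{\ell_j}.$$
Then $W_jT=I$ on $B_j$. By (4) and Step 2, the second summand has bounded derivatives up to order $m_{\ell_j}$. Hence
$$|W_j^{(\alpha)}|\le Cr^{-\ell_j-|\alpha|}\qquad\text{for }|\alpha|\le m_{\ell_j}. \tag{5}$$
The constant is independent of $j$ because $\ell_j\le\ell_0$.

**Step 4: gluing.** Apply Lemma 3.7 with $N=m+1+\ell_0$, and put $N_j=m+1+\ell_j$. On $\Omega\cap\{r>0\}$ define
$$H=\sum_j\chi_j\Big(\sum_{m<i<N_j}S_i+E_{N_j}W_j\Big).$$
Telescoping gives $HT=E_{m+1}$.

On this set, $|\partial^\beta\epsilon|\le C_\beta r^{s+1-|\beta|}$ for every $\beta$. For $|\beta|\le s$ this follows from the definition of $\varrho$, and for larger $\beta$ it holds because $r$ is bounded.

By (2), $|S_i^{(\alpha)}|\le Cr^{i-|\alpha|}$, and the coefficients of $\partial^\gamma$ in $E_i^{(\alpha)}$ are $O(r^{i+|\gamma|-|\alpha|})$. The operator $E_{N_j}$ has order at most $N_js$, and $m_{\ell_j}=m+N_js$. So (5) applies and gives
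$$|(E_{N_j}W_j)^{(\alpha)}|\le Cr^{N_j-\ell_j-|\alpha|}=Cr^{m+1-|\alpha|}\qquad\text{for }|\alpha|\le m .$$
Consequently $|H^{(\alpha)}|\le Cr^{m+1-|\alpha|}$ for $|\alpha|\le m$. By Lemma 2.2(a), $H$ extends by zero to an operator of class $C^m$ on $\Omega$.

The coefficients of $E_{m+1}$ lie in $\mathfrak e$, so they vanish on $\Omega\cap\{r=0\}$. Thus $HT=E_{m+1}$ on all of $\Omega$, and
$$\Big(\sum_{i\le m}S_i+H\Big)T=f^KI .$$
This proves (N). ∎

### 3.5. Properties

**Minimality.** A nondegenerate square system with a nonzero solution needs at least one latent function. It also needs a ghost task. Indeed, suppose $LQ=0$ for a nonzero column $Q$, and put $k=\max_j(\operatorname{ord}Q_j+b_j)$. The parts of order $k-b_j$ of the $Q_j$ form a kernel vector of the symbol matrix that is nonzero at some point. This contradicts nondegeneracy.

**Physical parameters.** None of our operators differentiates the parameters, so all identities can be restricted to each parameter value. Thus $Q$ and $G$ depend on the parameters in a $C^m$ way and have no exceptional values within $\Omega$. The column $\lambda$ may depend polynomially on the parameters. This avoids the failure at special parameter values noted in [1, Appendix A].

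**Polynomial coefficients.** Suppose that $R$ has polynomial coefficients, that $\lambda^0=0$, and that the coefficients of $\sigma$ have no common complex zero. Then $F[k](x,w)=F(x+w)$ for large $k$, so (3) holds at all complex points. The verification of (J) and (N) in Lemma 3.9 now works with $\mathbb C[x]$ in place of the Tate algebra. Taking real parts and adjoints, we find $Q$ and $G$ in the real Weyl algebra.

**An exact prior.** Fix the parameter values. Let $\Omega$ be a bounded Lipschitz domain such that $Q$ and $G$ from Theorem 3.2 are defined near $\bar\Omega$. Take $k\ge m+\max(\operatorname{ord}Q,\operatorname{ord}G)$.

Let $g$ be a centred GP with paths in $C^k(\bar\Omega)^{p-q+1}$ whose reproducing kernel Hilbert space $\mathcal H$ contains the restrictions of all smooth functions. Independent Matérn processes of smoothness greater than $k$ qualify.

**Proposition 3.10.** Let $x_1,x_2,\dots$ be dense in $\Omega$, and let $g_j$ be $g$ conditioned on $Gg(x_i)=0$ for $i\le j$. Then $Qg_j$ converges in law in $C^m(\bar\Omega)^p$. The limit is a GP whose paths solve $R\xi=0$ almost surely. Its support contains every solution that is smooth near $\bar\Omega$.

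*Proof.* Let $\mathcal H_j\subseteq\mathcal H$ be the subspace defined by the first $j$ conditions. By continuity, $\bigcap\mathcal H_j=\mathcal H\cap\ker G$. Let $\varphi_j$ be a unit vector in $\mathcal H_{j-1}\ominus\mathcal H_j$, or zero if that space is trivial.

The expansion of a Gaussian measure in any orthonormal basis of $\mathcal H$ converges almost surely [21, Thm. 3.5.1]. So we may write $g=g_\infty+\sum\varepsilon_i\varphi_i$, with independent standard normal $\varepsilon_i$ and an independent process $g_\infty$ with Hilbert space $\mathcal H\cap\ker G$. Then $g_j$ has the law of $g_\infty+\sum_{i>j}\varepsilon_i\varphi_i$, which tends to $g_\infty$.

The support of $g_\infty$ is the closure of its Hilbert space [21, Thm. 3.6.1]. Hence $Gg_\infty=0$ almost surely, and $Qg_\infty$ solves the system. The claim about the support follows from completeness in Theorem 3.2. ∎

## 4. Examples

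### 4.1. Coupled transport with a switching coupling

Consider a variant of the second experiment in [1]:
$$u_t+\psi(t)v_x=0,\qquad v_t=0 .$$
Here $\psi$ is any smooth function. It may vanish on intervals or on a Cantor set.

Take $g=u-\mu(t)v$ with $\mu$ cubic, and work on an interval where $\mu'\ne0$. Every solution satisfies
$$-\partial_t^{j+1}g=W_jv,\qquad W_j=\mu^{(j+1)}+\psi^{(j)}\partial_x .$$
The combinations $h_j=\psi^{(j)}W_0-\psi W_j$ are functions, and the Jacobian of $(h_1,h_2)$ with respect to $(\mu'',\mu''')$ is $\psi^2$. Only one real variable occurs, so two equations suffice in the proof of Lemma 3.8. For almost every $\mu$ we obtain $\psi^4\le C(|h_1|+|h_2|)$ locally.

The Neumann series now reads
$$1=\sum_{i<N}\Big(-\frac{\psi}{\mu'}\partial_x\Big)^i\frac{W_0}{\mu'}+\frac{(-\psi/\mu')^N}{h_1^2+h_2^2}\,\partial_x^N\sum_{j=1}^2h_j\big(\psi^{(j)}W_0-\psi W_j\big).$$
For large $N$, the fraction in the last term extends by zero to a $C^m$ function. The identity expresses $v$, and hence $u$, through derivatives of $g$. It uses each of the two rules once.

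### 4.2. Good columns are not stable under perturbation

In the same system, any $\mu$ with $\mu'\ne0$ works for $\psi=0$. Now take $\psi=-\varepsilon\mu'$. The nonzero solution
$$v=e^{x/\varepsilon},\qquad u=\mu v$$
has $g=0$, so no left inverse exists, although $\psi\to0$ in $C^\infty$ as $\varepsilon\to0$. A column certified for a polynomial approximation of a system therefore need not work for the system itself.

### 4.3. A degenerate system

Let $L=\psi I_q$ with $\psi(x_0)=0$, and suppose $LS+\Lambda Y=I$ for a matrix $\Lambda$ of functions. Evaluating at $x_0$ shows that $\Lambda(x_0)$ has rank $q$. Without nondegeneracy, $q$ ghost columns of order zero can thus be necessary.

## 5. Discussion and Qualitative Comparison

### 5.1. Limitations

We obtain $C^m$ operators for each finite $m$, with orders that may grow with $m$. We do not know whether $C^\infty$ operators always exist. Finite smoothness suffices for Proposition 3.10.

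The degree $d$ comes from a finiteness argument, and we have no explicit bound for it. The order of the left inverse may also depend on $L$, $\lambda$ and $\Omega$. Our results are existence theorems, and we make no claim about the numerical conditioning of the resulting kernels.

### 5.2. Method comparison

For $q\times q$ systems, the available guarantees are as follows.

| Result | Coefficients | Hypothesis | Ghost tasks |
|---|---|---|---|
| Raissi et al. [2] | smooth | none | $q$ |
| Moser et al. [1] | polynomial, rational, meromorphic | full rank | at most 2 |
| Albert et al. [8], with [1] | polynomial | full rank | at most 1 |
| Theorem 3.2 | smooth | nondegenerate | 1 |

The algebraic results allow degenerate points, which we exclude, and they use differential operators as ghost columns. Our column is a vector of functions, and our parametrization is proved complete with a single latent function.

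## 6. Conclusion

On relatively compact subdomains, every smooth solution of a nondegenerate square linear system with smooth coefficients comes from one scalar potential that obeys one scalar equation. The operators involved have any prescribed finite smoothness, and almost every polynomial column of sufficiently large, coefficient-independent degree leads to such a representation. The smallest possible ghost-tasked model is therefore available for these systems without any analyticity assumption.
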